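# Minimax regression for a surrogate scalar response with unknown nondifferential error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate response and a functional covariate are recorded on $N$ units, and the true response on only $n$ of them. We determine the minimax risk for the generalized regression function when the surrogate is produced from the response by an unknown smooth mechanism. The bounds hold for every covariate law and all $n\le N$, and they match up to at most a factor $(\log n)^4$. For infinite-dimensional covariates and a polynomially invertible mechanism, validating a power of $\log N$ responses gives the same rate as validating all of them, and we find the smallest such power. The lower bound uses information percolation along a hidden chain of random signs.

**Keywords:** *surrogate response; validation data; functional variable; minimax risk; unknown operator; information percolation; semi-metric space.*

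**2010 MSC:** 62G08, 62C20

## 1. Introduction

We consider the generalized regression function
$$m(x)=\mathbb E[\varphi(Y)\mid X=x],$$
where $X$ belongs to a semi-metric space $(\mathcal F,d)$, $Y$ is scalar and $\varphi$ is known. The response is expensive, so it is measured only on a validation set of size $n$. A cheap surrogate $\tilde Y$ is available on all $N$ units.

Boumahdi, Ouassou and Rachdi (2023) [1], in the line of Pepe (1992) [2] and Wang (2006) [3], replace each missing response by a kernel estimate of $\mathbb E[\varphi(Y)\mid X,\tilde Y]$. They report a gain in simulations and attribute it to the correlation between $Y$ and $\tilde Y$. Their rate, however, is no faster than that of the validation sample alone, because the imputation is itself a functional regression on $n$ points. It remains to find out how much the surrogates can contribute, and how many responses must be validated.

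In the simulations of [1], the surrogate depends on $X$ only through $Y$. Such an error is called *nondifferential*. The estimator of [1] does not use this property. We take it as our model, leave the law of $\tilde Y$ given $Y$ unknown, and prove three results.

- One estimator satisfies an oracle inequality for every smooth error law, with no invertibility assumption (Theorem 1).
- This estimator is minimax for every covariate law, up to a factor that is at most logarithmic (Theorem 2). For Brownian-type covariates it can reach the fully validated risk $(\log N)^{-\beta}$ with $n$ polylogarithmic in $N$. The validation sample alone would then give $(\log\log N)^{-\beta}$.
- In finite dimension and for moderate $N/n$, each error law has an explicit effective sample size, which is attained without knowing that law (Theorem 3). Correlation does not determine the gain.

The closest regression results are those of Xia and Wainwright (2024) [4] and Su, Zhou and Huang (2026) [5]. Both learn $\mathbb E[Y\mid X,\tilde Y]$ from the validation set. The minimax rate in [5] improves on the supervised one when this function is sufficiently smoother than $m$. We assume no smoothness of it in $X$. Chen, Yan and Zhang (2026) [6] obtain constant-factor gains from post-outcome surrogates in linear models. Rambachan, Singh and Viviano (2024) [7] use a stable law of the surrogate given the response to identify treatment effects.

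Several of our tools are borrowed. Unbiased transformation of noisy labels is studied in [8]. The associated integral equations occur in label shift [9, 10] and in inference under source conditions [11]. Residual correction is familiar from [12], and undersmoothing on separate subsamples from [13]. Lower bounds with random signs shared between nuisance functions appear in [14]. The information-percolation inequality is due to Abbe and Boix-Adserà (2020) [15] and Polyanskiy and Wu (2020) [16]. To our knowledge, the rates below and the chain construction that proves their optimality are new.

Section 2 constructs the estimator, Section 3 states the results and Section 4 gives examples. The proofs are in Sections 5–7.

## 2. Estimation procedure

Let $(X_i,Y_i,\tilde Y_i)$, $1\le i\le N$, be i.i.d. in $\mathcal F\times[0,1]^2$. The response $Y_i$ is observed only for $i\in V=\{1,\dots,n\}$, where $3\le n\le N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and also $\|\cdot\|$ for operator norms. After an affine change, $\int_0^1\varphi=0$ and $\|\varphi\|=1$.

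Let $q(y,\cdot)$ be the density of $\tilde Y$ given $Y=y$, and put
$$Qg(y)=\int_0^1q(y,z)g(z)\,dz,\qquad Q^*u(z)=\int_0^1u(y)q(y,z)\,dy.$$
If the error is nondifferential and $Qg=\varphi$, then $m(x)=\mathbb E[g(\tilde Y)\mid X=x]$. The equation $Qg=\varphi$ does not involve $X$. We solve it approximately, and then correct the residual locally.

Fix $x\in\mathcal F$ and the smoothness indices $\beta\in(0,1]$ of $m$ and $\gamma>0$ of $q$. The law $\mu$ of $X$ is fixed, and enters only through $\phi(h)=\mu(B(x,h))$. Define $\Gamma=2\gamma/(2\gamma+1)$ and
$$a(h)=1+n\phi(h),\qquad b(h)=1+N\phi(h),\qquad t(h)=\frac ab+\frac an+\frac a{(na)^{\Gamma}}. \tag{1}$$
We often omit the argument $h$. Note that $t(h)\ge n^{-\Gamma}$, and that $1/a$ and $t/a$ are nonincreasing in $h$. Choose disjoint sets $V_1,V_2,V_3\subset V$ of size $n_0=\lfloor n/3\rfloor$.

**Weights.** Let $r=\lceil\gamma\rceil-1$ and divide $[0,1]$ into $J$ equal cells $I_j$. On each cell, let $U(y)$ be the vector of orthonormal Legendre polynomials on $[0,1]$ of degree at most $r$, evaluated at the relative position of $y$ in the cell. For $A=V_1$ or $V_2$, set
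$$G_j=\frac J{n_0}\sum_{i\in A}U(Y_i)U(Y_i)^\top\mathbf 1\{Y_i\in I_j\}.$$
Call $I_j$ *regular* if the eigenvalues of $G_j$ lie in $[1/(2L),2L]$, where $L$ is the constant in the hypotheses below. For $y$ in a regular cell $I_j$ and $i\in A$, let
$$W_i(y)=\frac J{n_0}U(y)^\top G_j^{-1}U(Y_i)\mathbf 1\{Y_i\in I_j\}. \tag{2}$$
On the other cells let $W_i=0$.

**Transformation of the surrogate.** Use (2) with $A=V_1$ and $J=\lceil n^{1/(2\gamma+1)}\rceil$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $r$ on these cells. Put
$$\hat Qg(y)=\sum_{i\in V_1}W_i(y)\,(\Pi g)(\tilde Y_i),\qquad \hat{\mathcal K}(t)=\min_g\big\{\|\varphi-\hat Qg\|^2+t\|g\|^2\big\}. \tag{3}$$
This is a finite-dimensional ridge problem. Consider the criterion $h^{2\beta}+\hat{\mathcal K}(t(h))/a(h)$ on $\{1,\frac12,\frac14,\dots\}$. Its infimum is positive, because the second term is positive and nonincreasing in $h$. Let $\hat h$ be the largest grid point where the criterion is at most twice its infimum. Let $\hat g$ be the minimizer in (3) for $t=t(\hat h)$.

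**Local correction.** Given $h$ and $g$, use (2) with $A=V_2$ and the finer resolution $J=\lceil(na(h))^{1/(2\gamma+1)}\rceil$. Set
$$\Psi(y,z)=\begin{cases}\varphi(y)-\sum_{i\in V_2}W_i(y)g(\tilde Y_i)&\text{if $y$ lies in a regular cell},\\ \varphi(y)-g(z)&\text{otherwise.}\end{cases}$$
Let $\operatorname{Av}_{i\in A}$ denote the average over those $i\in A$ with $X_i\in B(x,h)$, an empty average being zero. Define
$$\hat m_{h,g}(x)=\operatorname{Av}_{i\notin V_1}g(\tilde Y_i)+\operatorname{Av}_{i\in V_3}\Psi(Y_i,\tilde Y_i),\qquad \hat m(x)=\hat m_{\hat h,\hat g}(x). \tag{4}$$

## 3. Some asymptotic properties

The letters $c,C$ denote positive constants that may change from line to line. A function belongs to $C^\gamma(L)$ if its derivatives of orders $0,\dots,r$ are bounded by $L$ and the last one is $(\gamma-r)$-Hölder with constant $L$. Fix $L\ge2$. Our hypotheses are the following.

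**(H1)** Given $(X,Y)$, the surrogate $\tilde Y$ has density $q(Y,\cdot)$.

**(H2)** $|m(x_1)-m(x_2)|\le L\,d(x_1,x_2)^\beta$ for all $x_1,x_2$.

**(H3)** For every $x'$, the response has a conditional density $p(\cdot\mid x')\le L$. Its marginal density is at least $1/L$.

**(H4)** The functions $q(\cdot,z)$ and $q(y,\cdot)$ belong to $C^\gamma(L)$ for all $y,z$.

**Definition 1.** The *inversion cost* of $q$ is
$$\mathcal K_q(t)=\min_g\big\{\|\varphi-Qg\|^2+t\|g\|^2\big\},\qquad t>0.$$

This is a squared $K$-functional in the sense of interpolation theory. It is nondecreasing, concave and at most $1$. It tends to zero with $t$ exactly when $\varphi$ lies in the closure of the range of $Q$, and it is $O(t)$ when $\varphi=Qg$ for some $g\in L^2$.

**Theorem 1.** *Under (H1)–(H4),*
$$\mathbb E\big(\hat m(x)-m(x)\big)^2\le C\inf_{h>0}\Big\{h^{2\beta}+\frac{\mathcal K_q(t(h))}{a(h)}\Big\},$$
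*where $C$ depends only on $\beta,\gamma,L$.*

Replacing $\mathcal K_q$ by $1$ gives the usual bound for the validation sample alone. Thus a useless surrogate does not harm the rate.

**Definition 2.** A *profile* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. The minimax risk for $\omega$ is
$$\mathcal R_{n,N}=\inf_{\tilde m}\sup\mathbb E\big(\tilde m-m(x)\big)^2,$$
where the supremum is over all laws with $X\sim\mu$ that satisfy (H1)–(H4) and

**(H5)** $\mathcal K_q(t)\le L\,\omega(t)$ for all $t>0$.

To state the main result, put
$$\ell(h)=\frac{\log(2n)}{\log(2a(h))}\in\big[\tfrac12,\log_2(2n)\big],\qquad t_-(h)=\frac ab+\frac an+\frac{a}{\ell^{4}(na)^{\Gamma}}.$$

**Theorem 2.** *Suppose that $\varphi$ is $\gamma$-Hölder and $L\ge L_0(\varphi,\gamma)$. There are constants $c,C$, depending only on $\beta,\gamma,L,\varphi$, such that for every $(\mathcal F,d,\mu,x)$, every profile $\omega$, all $3\le n\le N$ and all $h>0$,*
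$$c\min\Big\{h^{2\beta},\frac{\omega(t_-(h))}{a(h)}\Big\}\le\mathcal R_{n,N}\le C\Big\{h^{2\beta}+\frac{\omega(t(h))}{a(h)}\Big\}. \tag{5}$$
*In particular, if $h_*=\sup\{h>0:h^{2\beta}\le\omega(t(h))/a(h)\}$, then*
$$c\,\ell(h_*/2)^{-4}\,h_*^{2\beta}\le\mathcal R_{n,N}\le C\,h_*^{2\beta}. \tag{6}$$
*The upper bounds are attained by $\hat m$, which does not use $\omega$.*

**Remark 1.** The bounds (6) agree up to a constant whenever $n\phi(h_*/2)$ is at least a fixed positive power of $n$. The term $a/b$ in (1) is the sampling noise of the surrogates. The other two terms are the cost of learning $q$. The last one involves the product of the global and local validation sizes, and it persists even if an exact solution of $Qg=\varphi$ is known to exist.

In the two corollaries we keep the assumptions of Theorem 2 and take $\omega(t)=\min(1,t^s)$ with $0<s\le1$. The constants may now depend on $s$ and $\phi$.

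**Corollary 1 (functional covariate).** *Suppose that $\log(1/\phi(h))\asymp h^{-\tau}$ as $h\to0$. For large $n$ and all $N\ge n$,*
$$c\Big\{(\log N)^{-2\beta/\tau}+\frac{n^{-s\Gamma}}{(\log n)^{4s}}\Big\}\le\mathcal R_{n,N}\le C\big\{(\log N)^{-2\beta/\tau}+n^{-s\Gamma}\big\}.$$
*Consequently, for $n=\lceil(\log N)^\alpha\rceil$ with $\alpha>0$, we have $\mathcal R_{n,N}\asymp\mathcal R_{N,N}$ if and only if*
$$\alpha\ge\frac{\beta(2\gamma+1)}{\tau s\gamma}.$$

Brownian motion with the uniform metric has $\tau=2$ at $x=0$. Logarithmic rates are unavoidable in functional regression (Mas (2012) [17]). Corollary 1 shows that the logarithm can be made to fall entirely on the cheap sample.

**Corollary 2 (dimension $D$).** *Suppose that $\phi(h)\asymp h^D$ on $(0,1]$. Put $\lambda=1-s/(2\gamma+1)$ and*
$$R_1=\min\Big\{(n^{1-s}N^s)^{-\frac{2\beta}{2\beta+D}},\,N^{-\frac{2\beta s}{2\beta+sD}}\Big\},\qquad R_2=\min\Big\{n^{-\frac{2\beta}{2\beta+(1-s)D}},\,n^{-s}\Big\},$$
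$$R_3=\min\Big\{n^{-\frac{2\beta}{2\beta+D}},\,n^{-\frac{2\beta(\lambda+s\Gamma)}{2\beta+\lambda D}},\,n^{-s\Gamma}\Big\}.$$
*Then*
$$c\{R_1+R_2+(\log n)^{-4s}R_3\}\le\mathcal R_{n,N}\le C(R_1+R_2+R_3),$$
*and the logarithm can be deleted if $s\Gamma D<2\beta$. If $N\ge n^{1+\eta}$ for a fixed $\eta>0$, the surrogates improve the rate $n^{-2\beta/(2\beta+D)}$ if and only if $\gamma>\beta/(2\beta+D)$.*

The last theorem concerns a single error law. Let $\mathcal R_{n,N}(q)$ be the minimax risk under (H1)–(H3) when $q$ is *known*.

**Theorem 3.** *Suppose that $\varphi$ is bounded, $\phi(h)\asymp h^D$ on $(0,1]$ and $\gamma>\beta/(2\beta+D)$. There is $\eta>0$ such that, uniformly over $n\le N\le n^{1+\eta}$ and over all $q$ satisfying (H4) and $Q^*1\ge1/L$,*
$$\mathcal R_{n,N}(q)\asymp n_{\rm eff}^{-\frac{2\beta}{2\beta+D}},\qquad n_{\rm eff}=\frac n{\mathcal K_q(n/N)}.$$
*The estimator $\hat m$ attains this rate without knowing $q$.*

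## 4. Examples

We take $\varphi$ affine, so that the target is the ordinary regression function.

**The Gaussian surrogate of [1], with a bounded response.** Let the surrogate be $\rho Z+\sqrt{1-\rho^2}\,\varepsilon$, where $Z$ is the standardized response, $\varepsilon$ is an independent standard normal variable and $0<|\rho|<1$. Map it to $[0,1]$ by the logistic function. For $L$ large, (H4) holds with any prescribed $\gamma$. Moreover $\varphi=Qg$, where $g\in L^2$ is an affine function of the logit. Hence $s=1$, however small $\rho$ is.

**A highly correlated surrogate that does not improve the rate.** Consider a rating $j\in\{0,\dots,k\}$ with $P(j\mid y)\propto e^{-(ky-j)^2}$. To fit our setting, encode the ratings by draws from smooth densities with disjoint supports. The correlation of the rating with $Y$ tends to $1$ as $k\to\infty$.

The range of $Q$ is spanned by the functions $P(j\mid\cdot)$. These are bounded and analytic on $\mathbb R$, so their span does not contain $\varphi$. The component $u$ of $\varphi$ orthogonal to this span is bounded, with $\int u=0$, $Q^*u=0$ and $\langle u,\varphi\rangle>0$. Lemma 4 below, applied to a multiple of $u$, gives $\mathcal R_{n,N}(q)\ge c_k\min\{h^{2\beta},1/a(h)\}$ for every $h$ and $N$. This is the rate of the validation sample alone.

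**An intermediate case.** Let $\tilde Y=Y+\varepsilon \pmod 1$ with independent Laplace noise. Then $\gamma=1$, and Fourier expansion gives, for $t\le1$,
$$\mathcal K_q(t)\asymp\sum_{j\ge1}\frac{t\,j^{-2}}{t+j^{-4}}\asymp t^{1/4}.$$
In Theorem 3 we get $n_{\rm eff}\asymp n^{3/4}N^{1/4}$.

**Table 1.** Exponent of $1/n$ in the minimax risk for $\beta=1$, $\gamma=2$ and sufficiently large $N$, computed from the corollaries.

| covariate | validation only | $s=1/2$ | $s=1$ |
|---|---|---|---|
| $D=1$ | $2/3$ | $4/5$ | $1$ |
| $D=2$ | $1/2$ | $2/3$ | $8/9$ |
| $D=10$ | $1/6$ | $2/5$ | $4/5$ |
| functional | $0$ | $2/5$ | $4/5$ |

Our results concern the risk at a point and rely on (H1), which the theory in [1] does not assume. The estimator uses $\beta,\gamma,L$ and $\phi$. We have not determined the exact logarithmic factor in (6) when $\ell$ is unbounded.

## 5. Proof of Theorem 1

By (H4), $|Qg|\le L\|g\|$ and $Q(g^2)\le L\|g\|^2$ pointwise.

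**Lemma 1.** *For every $J$, each cell is irregular with probability at most $Ce^{-cn/J}$. For $y$ in a regular cell and all $g\in L^2$,*
$$|W_i(y)|\le\frac{CJ}n,\qquad\sum_i|W_i(y)|\le C,\qquad\Big|\sum_iW_i(y)Qg(Y_i)-Qg(y)\Big|\le CJ^{-\gamma}\|g\|.$$

*Proof.* By (H3), the eigenvalues of $\mathbb EG_j$ lie in $[1/L,L]$. Each entry of $G_j$ is a sum of independent terms bounded by $CJ/n$, with total variance at most $CJ/n$. Bernstein's inequality gives the probability bound.

The bound on $|W_i|$ follows from (2). The first diagonal entry of $G_j$ shows that a regular cell contains at most $2Ln_0/J$ points, which bounds $\sum_i|W_i|$. The weights reproduce polynomials of degree $r$. Taylor's formula therefore gives $|\sum_iW_i(y)q(Y_i,z)-q(y,z)|\le CJ^{-\gamma}$. Integrate this against $g$. ∎

**Lemma 2.** $\mathbb E\|\hat Q-Q\|^4\le Cn^{-2\Gamma}$.

*Proof.* Here $J=\lceil n^{1/(2\gamma+1)}\rceil$. Let $\bar Q$ be the conditional mean of $\hat Q$ given the $Y_i$, so that $\bar Qg=\sum_iW_i\,(Q\Pi g)(Y_i)$. Smoothness of $q(y,\cdot)$ gives $\|Q\Pi-Q\|\le CJ^{-\gamma}$. By Lemma 1,
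$$\mathbb E\|\bar Q-Q\|^4\le CJ^{-4\gamma}+CJe^{-cn/J}\le Cn^{-2\Gamma}.$$

Write $\hat Q=\sum_iH_i$, where $H_ig=W_i\,(\Pi g)(\tilde Y_i)$. Conditional symmetrization, followed by the comparison of Rademacher and Gaussian sums, gives
$$\mathbb E\|\hat Q-\bar Q\|^4\le C\,\mathbb E\Big\|\sum_i\varepsilon_iH_i\Big\|^4$$
with independent standard normal $\varepsilon_i$.

Use the orthonormal basis of the range of $\Pi$ formed by the coordinates of $\sqrt J\,U\mathbf 1_{I_j}$. The entries of $H_i$ are bounded by $CJ/n$, and they vanish outside the block of the two cells containing $Y_i$ and $\tilde Y_i$. Split $\sum_i\varepsilon_iH_i$ by polynomial degrees into $(r+1)^2$ matrices of size $J\times J$. Given the data, each has independent centered Gaussian entries with variances at most $C(J/n)^2n_{jk}$, where $n_{jk}$ counts the observations of $V_1$ in $I_j\times I_k$.

For such a matrix $Z$, let $\sigma_1^2$ and $\sigma_2^2$ be the largest row and column sums of the variances, and $\sigma_*^2$ the largest variance. Bandeira and van Handel [18, Theorem 3.1] prove that $\mathbb E\|Z\|\le C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log J})$. By Gaussian concentration,
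$$\mathbb E\|Z\|^4\le C\big(\sigma_1^4+\sigma_2^4+\sigma_*^4\log^2(2J)\big).$$

The row and column sums of $(n_{jk})$ are binomial with means at most $Cn/J$. Each $n_{jk}$ is binomial with mean at most $Cn/J^2$. By Chernoff's bound, the maximum of $M$ binomial variables with means at most $\kappa$ has second moment at most $C(\kappa+\log(2M))^2$. Therefore
$$\mathbb E\|\hat Q-\bar Q\|^4\le C(J/n)^4\big(n/J+\log^2(2J)\big)^2\le C(J/n)^2\le Cn^{-2\Gamma}.\qquad∎$$

**Lemma 3.** *For fixed $h>0$ and $g\in L^2$,*
$$\mathbb E\big(\hat m_{h,g}(x)-m(x)\big)^2\le C\Big\{h^{2\beta}+\frac{\|\varphi-Qg\|^2+t(h)\|g\|^2}{a(h)}\Big\}.$$

*Proof.* If $\phi(h)=0$, then $\hat m_{h,g}=0$, $a=1$ and $t\ge1$. The claim follows from $m(x)^2\le L$ and $1\le\|\varphi-Qg\|+L\|g\|$.

Otherwise, let $\mathbb E_h$ denote expectation over a new observation conditioned on $X\in B(x,h)$. Let $p_h\le L$ be the density of its response. Suppose that $K$ indices of a set $A$ have $X_i\in B(x,h)$. Conditioning on the binomial variable $K$ gives, for any fixed $F$,
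$$\mathbb E\big(\operatorname{Av}_{i\in A}F(Y_i,\tilde Y_i)-\mathbb E_hF\big)^2\le\mathbb E_hF^2\;\mathbb E\frac1{K\vee1}\le\frac{3\,\mathbb E_hF^2}{1+|A|\phi(h)}. \tag{7}$$

Let $G$ be the union of the regular cells of the correction step. Put
$$\Delta(y)=\mathbf 1_G(y)\Big(\sum_{i\in V_2}W_i(y)g(\tilde Y_i)-Qg(y)\Big).$$
Then
$$\Psi(y,z)=(\varphi-Qg)(y)-\Delta(y)+\mathbf 1_{G^c}(y)\big(Qg(y)-g(z)\big). \tag{8}$$
By (H1), the last term has mean zero under $\mathbb E_h$. Hence $\hat m_{h,g}(x)-m(x)=E_1+E_2+E_3+E_4$, where
$$E_1=\operatorname{Av}g-\mathbb E_hg,\quad E_2=\operatorname{Av}\Psi-\mathbb E_h\Psi,\quad E_3=-\langle p_h,\Delta\rangle,\quad E_4=\langle p_h,\varphi\rangle-m(x).$$
By (H2), $|E_4|\le Lh^\beta$. By (7), $\mathbb EE_1^2\le C\|g\|^2/b$.

By Lemma 1, $\Delta$ is the sum of a function bounded by $CJ^{-\gamma}\|g\|$ and of $\sum_iW_i\,\{g(\tilde Y_i)-Qg(Y_i)\}$. Given the $Y_i$, the terms in braces are independent and centered, with variances at most $L\|g\|^2$. We have $\sum_iW_i(y)^2\le CJ/n$. Also $|\langle p_h,W_i\rangle|\le C/n$, since $W_i$ is supported on one cell. Thus
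$$\mathbb EE_3^2\le C(J^{-2\gamma}+1/n)\|g\|^2,\qquad\mathbb E\|\Delta\|^2\le C(J^{-2\gamma}+J/n)\|g\|^2.$$
The expected length of $G^c$ is at most $Ce^{-cn/J}\le CJ/n$. Applying (7) conditionally on $V_2$, and using (8), gives
$$\mathbb EE_2^2\le\frac Ca\big\{\|\varphi-Qg\|^2+(J^{-2\gamma}+J/n)\|g\|^2\big\}.$$
Finally, $J^{-2\gamma}+J/(na)\le C(na)^{-\Gamma}$ by the choice of $J$. ∎

To finish, put $\Lambda=2(1+n^\Gamma\|\hat Q-Q\|^2)$. For all $g$ and all $t\ge n^{-\Gamma}$, each of
$$\|\varphi-Qg\|^2+t\|g\|^2\qquad\text{and}\qquad\|\varphi-\hat Qg\|^2+t\|g\|^2$$
is at most $\Lambda$ times the other. The pair $(\hat h,\hat g)$ depends only on the observations in $V_1$. By Lemma 3, the conditional risk given these observations is at most
$$C\Lambda\Big\{\hat h^{2\beta}+\frac{\hat{\mathcal K}(t(\hat h))}{a(\hat h)}\Big\}\le C\Lambda^2\inf_{h\in\{1,1/2,\dots\}}\Big\{h^{2\beta}+\frac{\mathcal K_q(t(h))}{a(h)}\Big\}.$$
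The last fraction is nonincreasing in $h$ and at most $1$. So the infimum over the grid is at most four times the infimum over $h>0$. Lemma 2 gives $\mathbb E\Lambda^2\le C$, which proves Theorem 1. ∎

## 6. Proof of Theorem 2

The upper bound in (5) follows from Theorem 1 and (H5). A profile is subadditive and satisfies $\omega(\kappa t)\ge\kappa\,\omega(t)$ for $\kappa\le1$. Moreover $\omega(t(h))/a(h)$ is positive, nonincreasing and at most $1$, so $0<h_*\le1$. Hence (6) follows from (5) at $h_*/2$ and $2h_*$. It remains to prove the lower bound in (5).

Fix $h$ and put $T(x')=(1-d(x',x)/h)_+$. Suppose that
$$\int u=0,\qquad\|u\|_\infty\le\tfrac12,\qquad|\langle u,\varphi\rangle|\le h^\beta. \tag{9}$$
For $\theta=\pm1$, consider the conditional densities
$$p(y\mid x')=1+\theta\,T(x')u(y). \tag{10}$$
They satisfy (H3), and $m=\theta\langle u,\varphi\rangle T$. They also satisfy (H2), since $|T(x_1)-T(x_2)|\le(d(x_1,x_2)/h)^\beta$. Under any prior for which $\theta$ is uniform and $\langle u,\varphi\rangle$ is constant, the Bayes risk is
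$$\langle u,\varphi\rangle^2\,\big(1-\mathbb E\big[\mathbb E(\theta\mid\text{data})^2\big]\big). \tag{11}$$

**Lemma 4.** *Suppose that (9) holds and, with the convention $0/0=0$,*
$$n\phi(h)\|u\|^2+N\phi(h)\int\frac{(Q^*u)^2}{Q^*1}\le\frac18.$$
*Then $\mathcal R_{n,N}(q)\ge\langle u,\varphi\rangle^2/2$.*

*Proof.* We have $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$. Thus the squared Hellinger distance between the laws of the data for $\theta=\pm1$ is at most $1/4$. Their total variation distance, which equals $\mathbb E|\mathbb E(\theta\mid\text{data})|$, is at most $1/2$. Apply (11). ∎

The next lemma is the inequality of [15, 16]. We include a proof of the form we need.

**Lemma 5.** *Give the vertices of a finite multigraph independent uniform signs $S_v$, except that $S_o=1$ at one vertex $o$. For each edge $e=\{v,v'\}$, observe a sign $O_e$. Given $S$, these signs are independent with means $\rho_eS_vS_{v'}$. Declare each edge open, independently, with probability $\rho_e^2$. Then for every vertex $w$,*
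$$\mathbb E\big[\mathbb E(S_w\mid O)^2\big]\le P(\text{an open path joins }w\text{ to }o).$$

*Proof.* Replace the observations, one at a time, by an observation that reveals $\pi=S_vS_{v'}$ with probability $\rho_e^2$ and otherwise reveals nothing. Condition on all the other current observations. Let $\bar\pi$ be the conditional mean of $\pi$, and write $\mathbb E(S_w\mid\pi)=A+A'\pi$.

For an observation $O'$ that depends on $S$ only through $\pi$,
$$\mathbb E\big[\mathbb E(S_w\mid O')^2\big]=(A+A'\bar\pi)^2+A'^2\operatorname{Var}\mathbb E(\pi\mid O').$$
We may assume $|\bar\pi|<1$. The variance is $\rho_e^2(1-\bar\pi^2)^2/(1-\rho_e^2\bar\pi^2)$ for $O_e$, and $\rho_e^2(1-\bar\pi^2)$ for its replacement. So no replacement decreases the left side of the lemma. After all replacements, the posterior mean of $S_w$ is $\pm1$ if $w$ is joined to $o$ by revealed edges, and is zero otherwise. ∎

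We now build a chain along which two sums telescope. One sum keeps $\varphi$ exactly in the range of $Q$. The other makes the unvalidated surrogates depend only on the far end of the chain.

**The functions.** Call a function *odd on $I$* if it is smooth, compactly supported in the interior of the interval $I$, and antisymmetric about its midpoint. The function $\varphi$ is continuous and nonconstant. After replacing $Y$ by $1-Y$ if necessary, it takes different values at the endpoints of some interval $I_0\subset[0,\frac12]$. We can therefore fix $\chi$ and $f_0$, odd on $I_0$, with
$$\langle\chi,\varphi\rangle=1,\qquad\|f_0\|=1,\qquad f_0\perp\varphi,\qquad f_0\perp\chi.$$
Fix also functions $w$ and $v_0$ of norm one, odd on $[0,\frac14]$ and $[\frac14,\frac12]$ respectively.

Given integers $k,M\ge1$, put $J=2kM$ and $\nu=1/(2k)$. Divide $[\frac12,1]$ into $k$ blocks, each made of $M$ cells of length $1/J$. On each cell $I$, choose an odd function $\psi_I\perp\varphi$ by composing a unit vector of a fixed two-dimensional space of functions odd on $[0,1]$ with the increasing affine map $I\to[0,1]$. Then $\|\psi_I\|^2=1/J$ and $\|\psi_I^{(j)}\|_\infty\le C_jJ^j$. For signs $\xi_I,\zeta_I$ and $1\le l\le k$, set
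$$f_l=\sum_{I\text{ in block }l}\xi_I\psi_I,\qquad v_l=\sum_{I\text{ in block }l}\zeta_I\psi_I.$$
Both have squared norm $\nu$.

**The laws.** Let $c_0,c_1$ and $c_2\le c_0^2$ be small constants depending on $\varphi,\gamma$. Take $\epsilon>0$ with
$$\epsilon^2\le c_2\min(J^{-2\gamma},1/a), \tag{12}$$
and define $\sigma,\kappa\in(0,1]$ by
$$\sigma=\epsilon\nu^2\sqrt a,\qquad\kappa^2=\min\{\omega(\sigma^2),\,ah^{2\beta}\}.$$
Writing $(f\otimes v)(y,z)=f(y)v(z)$, put
$$q=1+c_0(\varphi-\kappa f_0)\otimes w+(\sigma f_0-\epsilon\nu f_1)\otimes v_0+\epsilon\sum_{l=1}^k(f_l-f_{l+1})\otimes v_l, \tag{13}$$
where $f_{k+1}=0$. Put also
$$u_0=\frac{c_1}{\sqrt a}(f_0+\kappa\chi),\qquad u=u_0+c_1\sum_{l=1}^kf_l.$$

**Lemma 6.** *For every choice of signs, $q$ is a transition density satisfying (H4) and (H5), and $Q^*1=1$. Both $u_0$ and $u$ satisfy (9), and*
$$Q^*u_0=c_1\epsilon\nu^2v_0,\qquad Q^*u=c_1\epsilon\nu\,v_k, \tag{14}$$
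$$\langle u,\varphi\rangle^2=\langle u_0,\varphi\rangle^2=c_1^2\min\{h^{2\beta},\,\omega(\sigma^2)/a\}. \tag{15}$$

*Proof.* Every factor in the products in (13) has integral zero, so $Q1=Q^*1=1$. The cells are disjoint, $\sigma\le c_0$ and $\epsilon\le c_0J^{-\gamma}$. Hence $|q-1|\le Cc_0\le1/2$, and the Hölder norms of $q$ in each variable are at most $C$. This gives (H4).

Next,
$$Qw=c_0(\varphi-\kappa f_0),\qquad Qv_0=\sigma f_0-\epsilon\nu f_1,\qquad Qv_l=\epsilon\nu(f_l-f_{l+1})\quad(1\le l\le k).$$
Thus $\bar v=v_0+\dots+v_k$ satisfies $Q\bar v=\sigma f_0$ and $\|\bar v\|^2=3/2$. The choice $g=w/c_0$ leaves the residual $\kappa f_0$, while $g=w/c_0+\kappa\bar v/\sigma$ solves $Qg=\varphi$. For $t\le1$ it follows that
$$\mathcal K_q(t)\le\frac t{c_0^2}+\frac32\,\omega(\sigma^2)\min\Big(1,\frac t{\sigma^2}\Big)\le\Big(\frac1{c_0^2}+\frac32\Big)\omega(t).$$
For $t\ge1$ we have $\mathcal K_q\le1=\omega$. This gives (H5) for $L\ge L_0$.

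Both $u_0$ and $u$ are orthogonal to $1$ and to $\varphi-\kappa f_0$. Therefore $Q^*u_0=c_1\sigma a^{-1/2}v_0$. Also
$$Q^*\sum_{l=1}^kf_l=-\epsilon\nu^2v_0+\epsilon\nu\,v_k,$$
and (14) follows. Finally, $\langle u,\varphi\rangle=\langle u_0,\varphi\rangle=c_1\kappa/\sqrt a$, and both functions are bounded by $Cc_1$. This gives (9) and (15). ∎

**Reduction to a graph.** Use (10) and (13), with $\theta$ and all the $\xi_I,\zeta_I$ independent and uniform. Take a vertex for each of these signs, and one more vertex $o$.

On the response axis, let reflection act within $I_0$ and within each cell, and fix all other points. On the surrogate axis, let it act within $[0,\frac14]$, within $[\frac14,\frac12]$ and within each cell. Then $u$ and $q(y,\cdot)-1$ are antisymmetric. A validated observation can therefore be generated in three steps.

1. Draw $X_i\sim\mu$ and a uniform point $(y_i,z_i)\in[0,1]^2$, independently of each other and of the signs.
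2. Draw a sign $\alpha_i$ with mean $\theta T(X_i)u(y_i)$. Let $Y_i$ be $y_i$ if $\alpha_i=1$, and its reflection otherwise.
3. Draw a sign $\alpha_i'$ with mean $q(Y_i,z_i)-1$. Let $\tilde Y_i$ be $z_i$ if $\alpha_i'=1$, and its reflection otherwise.

Reveal all the $(X_i,y_i,z_i)$ and condition on them. We show that the remaining information has the form required in Lemma 5.

*First edges.* If $y_i\in I_0$, then $\alpha_i$ is an observation on an edge from $\theta$ to $o$, with $\rho_e^2\le Cc_1^2/a$. If $y_i$ lies in a cell $I$, it is an observation on an edge from $\theta$ to $\xi_I$. In both cases $\rho_e=0$ unless $X_i\in B(x,h)$.

*Second edges.* Suppose that $y_i$ lies in a cell $I$ and $z_i>1/4$. Then $q(Y_i,z_i)-1=\alpha_i\{q(y_i,z_i)-1\}$. Given the vertex signs, $\alpha_i\alpha_i'$ is thus independent of $\alpha_i$, with mean $q(y_i,z_i)-1$. It is an observation on an edge from $\xi_I$ to $o$ if $z_i<1/2$, and to $\zeta_{I'}$ if $z_i\in I'$. Here $\rho_e^2\le C\epsilon^2$. By (13), second edges with $\rho_e\ne0$ join only consecutive members of the list
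$$o,\quad\xi\text{-block }1,\quad\zeta\text{-block }1,\quad\xi\text{-block }2,\quad\dots,\quad\zeta\text{-block }k. \tag{16}$$

*Free edges.* Reveal $\theta\zeta_I$ for every $I$ in block $k$. These are edges with $\rho_e=1$. By (14), an unvalidated pair has density $1+c_1\epsilon\nu T(x')\,\theta v_k(z)$ with respect to $\mu(dx')\,dz$. So any number of unvalidated pairs can be simulated from the free edges.

The other variables in steps 2 and 3 can be generated from those listed without using the vertex signs. Open the edges as in Lemma 5, and let $P_*$ be the probability that an open path joins $\theta$ to $o$, averaged over the $(X_i,y_i,z_i)$. Lemma 5, (11) and (15) show that $P_*\le1/2$ implies
$$\mathcal R_{n,N}\ge\frac{c_1^2}2\min\{h^{2\beta},\,\omega(\sigma^2)/a\}. \tag{17}$$
The expected number of open edges directly from $\theta$ to $o$ is at most $Cn\phi(h)c_1^2/a\le Cc_1^2$. We now make one choice of parameters for each term of $t_-$.

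**The term $a/b$.** Take $k=M=1$ and $\epsilon^2=c_24^{-\gamma}/b$. Condition (12) holds because $a\le b$. In this case we fix all the $\xi_I,\zeta_I$ and use $u_0$ in place of $u$. By (14),
$$n\phi(h)\|u_0\|^2+N\phi(h)\|Q^*u_0\|^2\le Cc_1^2\le1/8.$$
Lemma 4 gives (17) with $\sigma^2\ge ca/b$.

**The term $a/n$.** Take $k=M=1$ and $\epsilon^2=c_24^{-\gamma}/(2n)$. Condition (12) holds because $a\le2n$. The expected number of open edges at $o$ is at most $Cc_1^2+Cn\epsilon^2\le1/2$. Thus (17) holds with $\sigma^2\ge ca/n$.

**The last term.** Take
$$k=\lceil4\ell\rceil,\qquad M=\big\lceil(na)^{1/(2\gamma+1)}/k\big\rceil,$$
and equality in (12). Since $k\le6\ell\le6\log_2(2n)$, we have
$$(na)^{1/(2\gamma+1)}\le J\le C(na)^{1/(2\gamma+1)},\qquad J\le8n^2,\qquad\frac{n\epsilon^2}J\le\frac{c_2}a.$$
An open simple path from $\theta$ to $o$ that is not a single edge begins in one of two ways.

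Suppose that it begins with a first edge. Then some $\xi_I$ meets both an open first edge and an open second edge. These come either from two different observations or from the same one. The expected number of such pairs is at most
$$Cn^2\phi(h)\frac{\epsilon^2}J+Cn\phi(h)\epsilon^2\le Cc_2.$$

Suppose that it begins with a free edge. By (16), it then contains a simple path of $2k-1$ open second edges between cell vertices. There are $J$ cell vertices. A given observation supplies an open edge between two given cell vertices with probability at most $C\epsilon^2/J^2$. Distinct second edges come from distinct, independent observations. For $c_2$ small, the expected number of such paths is therefore at most
$$J^{2k}\Big(\frac{Cn\epsilon^2}{J^2}\Big)^{2k-1}\le J\Big(\frac{Cc_2}a\Big)^{2k-1}\le J(2a)^{-k}\le\frac{8n^2}{(2n)^4}\le\frac1{18}.$$

Hence $P_*\le C(c_1^2+c_2)+1/18\le1/2$, and (17) holds with
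$$\sigma^2\ge c\,\ell^{-4}\min\{1,\,a(na)^{-\Gamma}\}.$$
If $a(na)^{-\Gamma}>1$, then $a>n^{2\gamma}$, so $\ell\le C$ and $\omega(\sigma^2)\ge c$. In either case $\omega(\sigma^2)\ge c\,\omega(\ell^{-4}a(na)^{-\Gamma})$.

Taking the best of the three bounds and using the subadditivity of $\omega$ proves (5). ∎

## 7. Proofs of Theorem 3 and of the corollaries

*Proof of Theorem 3.* Put
$$\alpha=\frac{2\beta}{2\beta+D},\qquad\eta=\min\Big\{\frac\alpha2,\;1-\alpha,\;\frac{2\gamma-\alpha}{2\gamma+1}\Big\}>0.$$
Let $t_0=n/N\ge n^{-\eta}$ and $K=\mathcal K_q(t_0)$. Let $g$ be the minimizer defining $K$, and put $e=\varphi-Qg$. From $1\le\|e\|+L\|g\|$ we get $t_0/(1+L^2)\le K\le1$.

Take $h=(K/n)^{1/(2\beta+D)}$. Then $cn^{\alpha-\eta}\le nh^D\le n^\alpha$, so
$$a\asymp nh^D,\qquad a/b\asymp t_0,\qquad h^{2\beta}\asymp K/a.$$
By the choice of $\eta$, each of $1/a$, $a/n$ and $a(na)^{-\Gamma}=(a/n^{2\gamma})^{1/(2\gamma+1)}$ is at most $Ct_0$. Thus $t(h)\le Ct_0$. Theorem 1 and the concavity of $\mathcal K_q$ bound the risk of $\hat m$ by $Ch^{2\beta}$.

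For the lower bound we use the residual as the least favourable direction, as in Donoho (1994) [19]. The normal equation is $Q^*e=t_0g$. It gives
$$\langle e,\varphi\rangle=K,\qquad\|e\|^2\le K,\qquad\|Q^*e\|^2\le t_0K.$$
Moreover, $\|e\|_\infty\le\|\varphi\|_\infty+L\|g\|\le C\sqrt{K/t_0}$, and $|\int e|=|\langle Q^*e,1\rangle|\le\|Q^*e\|$. Set $u=c_3(aK)^{-1/2}(e-\int e)$. Then
$$\|u\|_\infty\le\frac{Cc_3}{\sqrt{at_0}}\le Cc_3,\qquad a\|u\|^2+b\|Q^*u\|^2\le Cc_3^2,\qquad\langle u,\varphi\rangle^2=\frac{c_3^2K}a.$$
For $c_3$ small, Lemma 4 yields $\mathcal R_{n,N}(q)\ge ch^{2\beta}$. ∎

*Proof of Corollary 1.* We have $\omega(t)/a\le(t/a)^s$. Choose $h\asymp(\log N)^{-1/\tau}$ with $\phi(h)\ge N^{-1/2}$. The upper bound in (5) is then at most $C\{h^{2\beta}+N^{-s/2}+n^{-s\Gamma}\}$, and its middle term is negligible.

For the lower bound, first choose $h\asymp(\log N)^{-1/\tau}$ with $\phi(h)\le1/N$. Then $a\le b\le2$, and (5) gives $ch^{2\beta}$. Next choose $h\asymp(\log n)^{-1/\tau}$ with $\phi(h)\le1/n$. Then $a\le2$ and $t_-\ge cn^{-\Gamma}(\log n)^{-4}$, which gives the other term. The last assertion follows by comparing $\alpha s\Gamma$ with $2\beta/\tau$. ∎

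*Proof of Corollary 2.* The three terms of (1) give
$$\frac{\omega(t)}a\asymp a^{s-1}b^{-s}+a^{s-1}n^{-s}+\min\{a^{-1},\,a^{-\lambda}n^{-s\Gamma}\}.$$
Substitute $a\asymp\max(1,nh^D)$ and $b\asymp\max(1,Nh^D)$. Each summand becomes a minimum of nonincreasing powers of $h$, and the $j$th is of order $h^{2\beta}$ at $h_j=R_j^{1/(2\beta)}$. Apply the upper bound in (5) at $\max_jh_j$, and the lower bound at each $h_j$. If $s\Gamma D<2\beta$, then $nh_3^D$ is a positive power of $n$, so $\ell(h_3)$ is bounded.

Finally, take $h=n^{-1/(2\beta+D)}$, so that $a\asymp n^{2\beta/(2\beta+D)}$ and $\ell$ is bounded. If $\gamma\le\beta/(2\beta+D)$, then $t_-\ge c$, and (5) excludes any improvement. Otherwise $t(h)$ is bounded by a negative power of $n$. Replacing $h$ by $hn^{-\delta}$ for a small $\delta>0$ then gives a polynomial improvement. ∎
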